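\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\begin{center}
{\large\bf Home range estimation under on--off sampling: a short proof}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cholaquidis, Fraiman and Hern\'andez-Banadik model a tracked animal by a reflected diffusion, observed through a GPS that is periodically switched off. Their main theorem says that the recorded path recovers the home-range in Hausdorff distance, and gives a rate. We derive both assertions from one tail bound with a short proof: the $L^2$ norm of the probability of missing a ball decays exponentially while the GPS is on, and cannot grow while it is off. No mixing estimate, subsampling of the path or covering of the domain is needed. Read literally, the original rate statement allows designs that record almost nothing, and it is false for them. We prove it under a lower bound on the total recording time. This bound is necessary and sufficient in dimension $d\geq3$, and has the optimal exponent in the plane.
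\end{abstract}

\section{Introduction}

The home-range of an animal, a notion due to \citet{burt}, is the region it uses in its ordinary activities. Its estimation from recorded locations goes back at least to \citet{hayne}; see \citet{baillo} for a survey. In \citet{ch16} the home-range is a compact set $S\subset\mathbb{R}^d$ and the animal follows a reflected Brownian motion in $S$. The reflected Brownian motion with drift (RBMD) is studied in \citet{ch21}, where it is shown to converge to equilibrium exponentially fast, uniformly in the starting point.

Since batteries are limited, \citet{cfh} consider a GPS that repeatedly records for a time $\delta_1$ and rests for a time $\delta_2$, up to a horizon $T$. Their main result (Theorem 3.2 there) has two parts. Part a) is almost sure consistency in Hausdorff distance for fixed $\delta_1,\delta_2$. Part b) is the almost sure rate $o((\log^2T/T)^{1/d})$ when $\delta_1+\delta_2$ exceeds a suitable mixing time. For each part they subsample the path at well separated times, apply the ergodic theorem of \citet{ch21} at each step, and sum over a covering of an inner parallel set of $S$.

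We give a proof that does not use that ergodic theorem. A function that vanishes on a ball must have a large gradient, by the Sobolev--Poincar\'e inequality. This forces the probability of missing the ball to decay exponentially in the total recording time, however that time is scheduled. Both parts follow from this estimate.

Part b) needs a correction. Its hypothesis constrains only $\delta_1+\delta_2$, so the GPS may be on for an arbitrarily short time, and then the conclusion is false. We add a condition on the total recording time. It holds automatically if $\delta_1=\delta_2$, if $\delta_2$ is fixed, or if $\delta_1$ is fixed and $\delta_1+\delta_2=O(\log T)$. For $d\geq3$ we show that it is necessary, so that part b) is proved in every case in which it is true.

The ingredients of the argument have well known precedents. Bounds on hitting times from Poincar\'e inequalities appear in \citet{mathieu} and \citet{cgz}, and the link between Sobolev inequalities and capacities is classical \citep{mazya}. Bounding an avoidance probability by a product of operator norms is standard for reversible chains; see \citet{aks} and, for moving targets, \citet{op}. The time that a fully observed Brownian motion needs to cover a manifold is determined in \citet{matthews}, \citet{dpr} and \citet{dprz}.

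The closest work is \citet{guillaume}. It bounds the covering time of a reflected Brownian motion, without drift and observed without interruption, by combining a bounded transition density with the principal eigenvalue of the process killed on a small ball. Two-sided bounds on that eigenvalue are obtained there from condenser estimates and boundary flattening. We follow the same spectral route. What we add is that the lower bound we need takes two lines, and that the off periods can simply be discarded.

\section{Some Preliminaries}

We write $B(x,r)$ for the closed ball of centre $x$ and radius $r$, and $|I|$ for the total length of a set of times $I$. If $E\subset S$ is non-empty, its Hausdorff distance to $S$ is
\[
d_H(E,S)=\sup_{x\in S}\dist(x,E),
\]
which can only decrease when $E$ grows.

\subsection{A brief outline of the results}

Theorem \ref{main} is the main result. Its whole proof is in Sections \ref{pa} and \ref{pb}, and uses only the four standard facts listed below. Proposition \ref{converse} and the examples in Section \ref{fail} explain why part b) needs an additional condition. They play no role in the proof of the theorem.

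\subsection{Reflected Brownian motion with drift}\label{setting}

The setting is that of \citet{cfh}. The set $S\subset\mathbb{R}^d$ is the closure of a bounded connected open set with $C^2$ boundary, and $f:S\to\mathbb{R}$ has a Lipschitz gradient. The RBMD is the $S$-valued solution of
\begin{equation}\label{sde}
X_t=X_0+W_t-\frac12\int_0^t\nabla f(X_s)\,ds+\int_0^t\mathbf{n}(X_s)\,d\xi_s ,
\end{equation}
where $W$ is a Brownian motion for a filtration $\{\mathcal F_t\}$, $\mathbf n$ is the inner unit normal and $\xi$ is the boundary local time. It exists and is unique \citep{saisho}. The law of $X_0$ is arbitrary.

Let $\pi$ be the probability on $S$ with density $g$ proportional to $e^{-f}$, so that $g$ is bounded and $c:=\inf_Sg>0$. We write $\|\cdot\|_q$ for the norm of $L^q(\pi)$, $\bar u=\int u\,d\pi$, and $H^1$ for the Sobolev space on $\inte(S)$. For a closed set $A\subset S$ put
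\[
P^A_tu(x)=\E_x\big[u(X_t);\ X_s\notin A\text{ for all }s\in[0,t]\big],\qquad P_t=P_t^{\emptyset}.
\]

\begin{itemize}
\item[(F1)] \emph{Energy identity.} The measure $\pi$ is stationary, and each $P_t^A$ is a symmetric contraction of $L^2(\pi)$. For $u\in L^2(\pi)$ and $t>0$, the function $u_t=P_t^Au$ is in $H^1$, vanishes on $A$, and satisfies $\frac{d}{dt}\|u_t\|_2^2=-\|\nabla u_t\|_2^2$.
\item[(F2)] \emph{Sobolev--Poincar\'e inequality.} Let $2\leq q<\infty$, with $q\leq 2d/(d-2)$ if $d\geq3$. There is $K\geq1$ such that $\|u-\bar u\|_q\leq K\|\nabla u\|_2$ for all $u\in H^1$.
\item[(F3)] \emph{Bounded density.} There is $M$ such that $\prob_x(X_t\in\cdot)\leq M\pi(\cdot)$ for all $x\in S$ and $t\geq1$.
\item[(F4)] \emph{Volume of balls.} There is $v>0$ such that $\pi(B(x,r))\geq vr^d$ for all $x\in S$ and $r\leq1$.
\end{itemize}

Fact (F1) is the usual analytic description of the process. The diffusion associated with the Dirichlet form $\frac12\|\nabla u\|_2^2$ on $H^1$ solves \eqref{sde} \citep{chen,pw}. Killing it on $A$ restricts the form to functions that vanish quasi-everywhere on $A$ \citep[Theorem 4.4.2]{fot}, and the identity is then the spectral theorem. For (F2), see \citet[Sections 5.6 and 5.8.1]{evans}; the weight $g$ only changes the constant.

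For $f=0$, the transition density is bounded at each positive time \citep{bh,davies}. A bounded drift preserves this. Indeed, Girsanov's theorem and the Cauchy--Schwarz inequality give $\sup_S|P_{1/2}u|\leq\sqrt M\|u\|_2$. By symmetry $\|P_{1/2}u\|_2\leq\sqrt M\|u\|_1$, and composing the two bounds gives (F3). Lastly, (F4) follows from the interior cone condition.

\section{The On--Off Model}

\begin{definition}
Given $\delta_1,\delta_2>0$, put $\delta=\delta_1+\delta_2$. The set of recording times up to $T$, and the total recording time, are
\[
I_T=[0,T)\cap\bigcup_{k\geq0}[k\delta,k\delta+\delta_1],\qquad L_T=|I_T|.
\]
We call the intervals of $I_T$ \emph{windows}. For a set of times $I$ we write $X_I=\{X_t:t\in I\}$. The recorded path is $X_T^{\ON}=X_{I_T}$.
\end{definition}

Let $\kappa_T=(T/\log^2T)^{1/d}$. In part b) of their theorem, \citet{cfh} take
\begin{equation}\label{period}
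\delta_1+\delta_2=\frac1\alpha\log\Big(\frac{2\beta}{c}(\kappa_T\eta_T)^d\Big),\qquad\eta_T\to\infty,
\end{equation}
where $\alpha,\beta$ are the constants of their ergodic bound. Here they may be any positive numbers. Note that \eqref{period} implies $\delta\geq(\log T)/(2\alpha)$ for large $T$.

From now on $\theta=d-2$ if $d\geq3$. If $d\leq2$, then $\theta$ is any fixed number in $(0,1]$, as small as we like.

\begin{theorem}\label{main}
Let $S$ and $X$ be as in Section \ref{setting}, and let $S_T^{\ON}$ be any sets such that $X_T^{\ON}\subset S_T^{\ON}\subset S$.
\begin{itemize}
\item[a)] If $\delta_1,\delta_2>0$ are fixed, then $d_H(S_T^{\ON},S)\to0$ a.s.\ as $T\to\infty$.
\item[b)] Let $\delta_1,\delta_2$ depend on $T$ and satisfy \eqref{period}, or merely $\delta_1+\delta_2\geq1$ for large $T$. If
\begin{equation}\label{battery}
\frac{L_T}{\kappa_T^{\theta}\log T}\to\infty,
\end{equation}
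then $\kappa_T\,d_H(S_T^{\ON},S)\to0$ a.s.\ as $T\to\infty$.
\end{itemize}
\end{theorem}

Condition \eqref{battery} is absent from the original statement. In the original proof of b), a product of $T/\delta$ factors is bounded as if it had $T$ factors. The next result shows that no other proof can do without a condition of this kind.

\begin{proposition}\label{converse}
Assume \eqref{period}. Suppose that, along some sequence $T\to\infty$, either
\begin{itemize}
\item[(i)] $d\geq3$ and $L_T=O(\kappa_T^{d-2}\log T)$, or
\item[(ii)] $d\leq2$ and $L_T\leq\kappa_T^{d-2-\gamma}$ for some fixed $\gamma\in(0,1]$.
\end{itemize}
Then $\kappa_T\,d_H(X_T^{\ON},S)$ does not tend to $0$, even in probability. In particular, under \eqref{period} and for $d\geq3$, the conclusion of part b) holds if and only if \eqref{battery} does.
\end{proposition}

\begin{remark}\label{plane}
In the plane, the rate thus holds if $L_T\geq T^a$ and fails if $L_T\leq T^{-a}$, for any $a>0$. In fact $L_T/\log^2T\to\infty$ is enough (see Section \ref{prem}).
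\end{remark}

\begin{remark}\label{fixes}
If $\delta\geq1$ and nothing is assumed about $\delta_1$, we still have $d_H(S_T^{\ON},S)=O((\delta\log T/T)^{1/d})$ a.s.\ along integer $T$ (see Section \ref{prem}). Under \eqref{period}, with $\eta_T$ at most a power of $T$, this is $O(1/\kappa_T)$. By Proposition \ref{converse}, it cannot in general be improved to $o(1/\kappa_T)$.
\end{remark}

\section{Some examples}

\subsection{Designs that attain the rate}

Each period begins with a window, so $L_T\geq T\delta_1/\delta$. Hence \eqref{battery} holds as soon as $\delta_1/\delta\geq T^{-b}$ for some $b<\min(1,2/d)$. Under \eqref{period} this covers the following designs.
\begin{enumerate}
\item $\delta_1=\delta_2$, or any fixed ratio $\delta_1/\delta_2$, with any $\eta_T\to\infty$.
\item $\delta_2$ bounded, with any $\eta_T\to\infty$.
\item $\delta_1$ bounded away from $0$, with $\eta_T$ at most a power of $T$, or even $\log\eta_T=O(T^b)$.
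\end{enumerate}

\subsection{Designs for which the rate fails}\label{fail}

Take $\delta_1=1$ and $\eta_T=e^{\alpha T}$ in \eqref{period}. Then $\delta>T$ for large $T$, so $X_T^{\ON}=X_{[0,1]}$. If $f=0$ and $X_0$ is an interior point, the path stays in a small ball up to time $1$ with positive probability. The estimator is then not even consistent.

Restricting $\eta_T$ is not a remedy. With $\eta_T=\log T$ and $\delta_1=T^{-3}$ we have $L_T\leq T^{-2}$ for large $T$, and Proposition \ref{converse} applies in every dimension.

\section{Concluding Remarks}

Consistency and the rate both come from inequality \eqref{tail} below, which depends on the schedule only through the total recording time. That inequality also applies to non-periodic deterministic schedules.

The proof uses that the drift is a gradient, which is a hypothesis of the original theorem. Unlike the subsampling argument, it does not apply to an arbitrary uniformly ergodic process.

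For $d\leq2$ we have not decided every design allowed by \eqref{period}. The undecided ones have, along a subsequence, a total recording time smaller than every positive power of $T$.

\section{Appendix}

\subsection{Proof of Theorem \ref{main} a)}\label{pa}

In both parts it is enough to treat $S_T^{\ON}=X_T^{\ON}$.

\begin{lemma}\label{key}
There are $C_1,C_2>0$, depending only on $S$, $f$ and $\theta$, such that for every non-empty finite union $I\subset[0,\infty)$ of bounded intervals and every $r\in(0,1]$,
\begin{equation}\label{tail}
\prob\{d_H(X_I,S)>2r\}\leq C_1r^{-d}\exp(-C_2\,r^\theta|I|).
\end{equation}
\end{lemma}

\begin{proof}
Let $q=2d/\theta$, which is allowed in (F2). Fix $x\in S$ and put $A=S\cap B(x,r)$.

\emph{While the GPS is on.} If $u\in H^1$ vanishes on $A$, then $|u-\bar u|=|\bar u|$ on $A$, so $|\bar u|\,\pi(A)^{1/q}\leq\|u-\bar u\|_q$. By (F2),
\[
\|u\|_2\leq\|u-\bar u\|_q+|\bar u|\leq2K\pi(A)^{-1/q}\|\nabla u\|_2 .
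\]
Put $\lambda=\pi(A)^{2/q}/(8K^2)\leq1/8$. Applied to $u_t=P_t^Au$, this inequality and (F1) give $\frac d{dt}\|u_t\|_2^2\leq-2\lambda\|u_t\|_2^2$. Hence $P_t^A$ has norm at most $e^{-\lambda t}$ on $L^2(\pi)$.

\emph{The whole schedule.} Approximating $I$ from inside, we may assume it closed. Let $[s_1,t_1],\dots,[s_m,t_m]$ be the intervals of $I\cap[1,\infty)$, in increasing order, and put
\[
h=P_{s_1-1}\,P^A_{t_1-s_1}\,P_{s_2-t_1}\,P^A_{t_2-s_2}\cdots P_{s_m-t_{m-1}}\,P^A_{t_m-s_m}1 .
\]
By the Markov property, $\E h(X_1)$ is the probability that $X$ avoids $A$ during these intervals. The factors $P_t$ have norm at most $1$. So, by (F3),
\[
\prob\{X_I\cap A=\emptyset\}\leq\E h(X_1)\leq M\|h\|_2\leq Me^{-\lambda(|I|-1)}\leq2M\exp(-C_2\,r^\theta|I|),
\]
since (F4) gives $\lambda\geq C_2r^\theta$ with $C_2=v^{2/q}/(8K^2)$.

\emph{All centres at once.} If some $y\in S$ has $\dist(y,X_I)>2r$, then every $x\in B(y,r)$ has $\dist(x,X_I)>r$. By (F4) and Fubini's theorem,
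\[
vr^d\,\prob\{d_H(X_I,S)>2r\}\leq\int_S\prob\{\dist(x,X_I)>r\}\,\pi(dx)\leq2M\exp(-C_2\,r^\theta|I|).\qedhere
\]
\end{proof}

For fixed $\delta_1,\delta_2$ we have $L_T\to\infty$, so $d_H(X_T^{\ON},S)\to0$ in probability by \eqref{tail}. This distance is non-increasing in $T$, so the convergence is almost sure.\qed

\subsection{Proof of Theorem \ref{main} b)}\label{pb}

Fix $\eps>0$ and take $r=\eps/\kappa_T$ in \eqref{tail}. For large $T$,
\begin{equation}\label{bc}
\prob\{\kappa_T\,d_H(X_T^{\ON},S)>2\eps\}\leq C_1\eps^{-d}\,T\exp\big(-C_2\,\eps^\theta L_T/\kappa_T^\theta\big).
\end{equation}
By \eqref{battery}, the right-hand side decays faster than any power of $T$. The Borel--Cantelli lemma proves b) as $T\to\infty$ through the integers.

To let $T$ run through the reals, we round the schedule. Put $n=\lceil T\rceil$. Truncating $\delta$ and $\delta_1$ at $n$ does not change $I_T$, so assume that both are at most $n$. Round $\delta$ up, and $\delta_1-n^{-2}$ down, to multiples $\delta'$ and $\delta_1'$ of $n^{-3}$, and let
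\[
J_T=[0,n-1]\cap\bigcup_{k\geq0}[k\delta',k\delta'+\delta_1'].
\]
Since $\delta\geq1$, only $k<n$ matters. For such $k$ the new window lies in $[k\delta,k\delta+\delta_1]$ and is shorter by at most $2n^{-2}$. Thus $J_T\subset I_T$ and $|J_T|\geq L_T-3$. As $T$ ranges over $(n-1,n]$ there are only $O(n^8)$ different sets $J_T$, and $\kappa_T/\kappa_n\to1$ uniformly. The sum of \eqref{tail} over these sets, with $r=\eps/\kappa_n$, still decays faster than any power of $n$, and the Borel--Cantelli lemma applies again.\qed

\subsection{Proof of Proposition \ref{converse}}

This is a coupon-collector argument, in the spirit of \citet{matthews}. We work along the given sequence and put $\gamma=1$ in case (i). In both cases, $\min(1,L_T)\leq\kappa_T^{d-2-\gamma}$. Fix $\eps\in(0,1)$ and let $r=\eps/\kappa_T$. Below, $T$ is large, and $C$ denotes constants that depend on neither $\eps$ nor $T$.

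Choose $N\geq r^{-d}/C$ disjoint balls $B(x_i,2r)\subset\inte(S)$, and call the balls $B(x_i,r)$ \emph{targets}. The drift is bounded and there is no reflection in $\inte(S)$. So \eqref{sde} shows that, for $s\leq r^2$,
\begin{equation}\label{stay}
X_t\in B(x_i,r)\ \text{ and }\ \sup_{0\leq u\leq s}|W_{t+u}-W_t|\leq r/2\quad\Longrightarrow\quad X_{[t,t+s]}\subset B(x_i,2r).
\end{equation}
For integers $k\geq0$, let $U_k$ be the number of targets not visited during $I_T\cap[0,k]$. With the convention $0/0=0$, put
\[
Z=\sum_{k\geq1}\frac{U_k-U_{k+1}}{U_{k-1}}.
\]

\emph{The mean of $Z$ is small.} Let $t\geq k\geq1$, and apply \eqref{stay} with $s=r^2$ at the first visit to the $i$th target during $[t,t+r^2]$. By scaling and the strong Markov property, the condition on $W$ holds with a fixed positive conditional probability. Hence, by (F3),
\[
\prob\{X_{[t,t+r^2]}\cap B(x_i,r)\neq\emptyset\mid\mathcal F_{k-1}\}\leq C\,\prob\{X_{t+r^2}\in B(x_i,2r)\mid\mathcal F_{k-1}\}\leq Cr^d .
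\]
Let $n_k$ be the least number of intervals $[t,t+r^2]$, with $t\geq k$, that cover $I_T\cap[k,k+1]$. Summing over these intervals, and over the $U_{k-1}$ targets left at time $k-1$, we see that the $k$th term of $Z$ has mean at most $Cn_kr^d$.

By \eqref{period} there are $p=\lceil T/\delta\rceil\leq CT/\log T$ windows. A window of length $\ell$ meets at most $\ell+2$ of the intervals $[k,k+1]$, so $\sum_kn_k\leq L_T/r^2+L_T+2p$. Under (i) or (ii), therefore,
\begin{equation}\label{meanZ}
\E Z\leq C(L_Tr^{d-2}+pr^d)\leq C\eps\log T .
\end{equation}

\emph{Visiting every target makes $Z$ large.} Put $s=r^{2+\gamma/2}$. Let $G$ be the event that $|W_t-W_{t'}|\leq r/2$ whenever $t,t'\leq T+1$ and $|t-t'|\leq s$. The Gaussian maximal inequality gives $\prob(G^c)\leq C(T/s)\exp(-r^2/(Cs))\to0$.

On $G$, visits to different targets before time $T$ are more than $s$ apart, by \eqref{stay}. Since $\delta>1$, each interval $[k,k+1]$ meets at most two windows. So the number of targets visited during $I_T\cap[k,k+1]$ is at most
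\[
m:=2+\kappa_T^{d-2-\gamma}/s=2+\eps^{-2-\gamma/2}\kappa_T^{d-\gamma/2}.
\]
In particular, $U_1\geq N-m$ and $U_{k-1}\leq U_{k+1}+2m$. If moreover $d_H(X_T^{\ON},S)<r$, then $U_k=0$ for $k\geq T$. Using $z\geq\log(1+z)$, we get
\[
Z\geq\sum_{k\geq1}\log\frac{U_k+2m}{U_{k+1}+2m}=\log\frac{U_1+2m}{2m}\geq\log\frac N{2m}\geq\frac{\gamma}{3d}\log T .
\]

By \eqref{meanZ} and Markov's inequality, $\prob\{\kappa_T\,d_H(X_T^{\ON},S)<\eps\}\leq C\eps+o(1)$. For small $\eps$ this is eventually below $1/2$.\qed

\subsection{Proofs of Remarks \ref{plane} and \ref{fixes}}\label{prem}

\emph{Remark \ref{plane}.} For $d=2$, (F2) holds for all $q\geq2$ with $K\leq C\sqrt q$ \citep{trudinger}. Take $q=2+\log(1/\pi(A))$ in the proof of Lemma \ref{key}. Then $\pi(A)^{2/q}\geq e^{-2}$, so \eqref{tail} holds with $1/\log(e/r)$ in place of $r^\theta$. If $L_T/\log^2T\to\infty$, the resulting bound in \eqref{bc} still decays faster than any power of $T$, and Section \ref{pb} applies.\qed

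\medskip
\noindent\emph{Remark \ref{fixes}.} If $u$ vanishes on $A$, the Cauchy--Schwarz inequality gives $\bar u^2\leq(1-\pi(A))\|u\|_2^2$, that is, $\|u-\bar u\|_2^2\geq\pi(A)\|u\|_2^2$. By (F1) and (F2), for $\delta\geq1$,
\[
\|P_\delta u\|_2^2\leq\bar u^2+e^{-1/K^2}\|u-\bar u\|_2^2\leq\big(1-(1-e^{-1/K^2})\pi(A)\big)\|u\|_2^2 .
\]
Let $p=\lceil T/\delta\rceil$; we may assume $p\geq3$. The probability that $X_{k\delta}\notin A$ for $k=2,\dots,p-1$ is $\E h(X_\delta)\leq M\|h\|_2$, where $h=(P_\delta\mathbb I_{S\setminus A})^{p-2}1$. The last step of the proof of Lemma \ref{key} then gives \eqref{tail} for $I=I_T$, with $r^dT/\delta$ in place of $r^\theta|I|$. Take $r^d=C\delta\log T/T$ with $C$ large, and apply the Borel--Cantelli lemma. For those $T$ with $r>1$ the bound is trivial, since $S$ is bounded.\qed

\end{document}
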